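\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\dd}{\,d}

\title{Uniformly Fast Generators and One-Liners\\ for Tame Families of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Call a function tame if it is first-order definable from arithmetic, $\exp$, and $\arctan$.
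  We prove that every tame family of unnormalized densities, in any fixed dimension, has a
  rejection generator built from tame functions that takes at most $1+\varepsilon$ expected
  iterations over the whole parameter space. We also prove that a family of densities has a tame
  one-liner if and only if the density is an integral of a nonnegative tame function. Evaluating a
  tame function may require solving equations. For univariate densities and mass functions given
  by an elementary expression times gamma functions and their reciprocals, this is confined to a
  set-up step, after which the generator is an extended one-liner in Devroye's sense. The size of
  each generator is independent of the parameters, but we give no explicit bound on it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

There are two standard guarantees on the cost of an exact generator for a family
$\{P_\theta\}_{\theta\in\Theta}$. The generator is \emph{uniformly fast} if its expected number of
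operations is bounded over $\Theta$~\cite{Devroye1986}. It is an \emph{extended
one-liner}~\cite{Devroye1996} if it has no loop at all, so that
\[
  T(\theta,U_1,\ldots,U_k)\sim P_\theta,
  \qquad U_1,\ldots,U_k\stackrel{\mathrm{i.i.d.}}{\sim}\Unif(0,1),
\]
for one fixed expression $T$ in arithmetic, comparisons, rounding, $\exp$, $\log$, and
trigonometric functions, in which intermediate values may be reused.

Both guarantees have mostly been obtained one family at a time. The von Mises~\cite{BestFisher},
Bessel~\cite{Devroye2002}, tilted stable~\cite{Devroye2009}, generalized inverse
Gaussian~\cite{Devroye2014}, and Pearson~IV~\cite{DevroyeHill} laws each have their own uniformly
fast generator. Greaves~\cite{GreavesBelowOne,Greaves} recently found extended one-liners for the
gamma, Poisson, and binomial families. He combines an unbiased estimate of a reciprocal
normalizing constant with envelopes designed for each family. The universal methods with uniform
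guarantees rely on information about the shape of the density, such as
log-concavity~\cite{Devroye1984,Devroye2026} or $T$-concavity~\cite{Hormann1995}. In general the
difficulty is to find an envelope that stays efficient in every limiting regime of the parameters
at once.

In this paper, we show that such an envelope exists whenever the density is given by a formula
of the following kind. A set or function is \emph{tame} if it has a first-order definition, with
real constants, in
\[
  (\R,+,\times,<,\exp,\arctan).
\]
We call a function \emph{elementary} if it is an explicit expression in arithmetic, comparisons,
$\exp$, $\log$, $\arctan$, and trigonometric functions of bounded arguments. Elementary functions
are tame. So are the functions obtained from them by taking limits and suprema or by solving
equations, for example the mode of an elementary density as a function of its parameters.
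Integration is not among these operations: $\Gamma$ is not tame~\cite{DMM1997}. A \emph{tame
integral} is a function
\[
  F(z)=\int_{\R^{d'}}G(z,y)\dd y,\qquad G\geq0\text{ tame},\quad d'\geq0.
\]
Examples include $\Gamma$ and $1/\Gamma$ on $(0,\infty)$, the normal distribution function, the
Bessel function $K_\nu$, and the positive stable densities. Our results are as follows.

\begin{enumerate}
  \item Let $g(\theta,x)$ be an unnormalized density on $\R^d$, or mass function on $\Z$, that is
    a tame integral. For every $\varepsilon>0$ there is a rejection generator that takes at most
    $1+\varepsilon$ expected iterations for all $\theta$. Each iteration evaluates fixed tame
    functions, together with floors in the discrete case
    (Theorems~\ref{thm:fast} and~\ref{thm:discrete}).
  \item An absolutely continuous family is the law of a tame function of $\theta$ and finitely
    many uniforms if and only if its density is a tame integral. For densities $g/Z$ with $g$
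    tame, this holds if and only if $1/Z(\theta)$ is a tame integral
    (Theorem~\ref{thm:characterization}). Thus an identity of the kind that Greaves uses for
    $1/\Gamma$ is both necessary and sufficient.
  \item Every family of univariate densities or mass functions of the form
    $g\prod_i\Gamma(a_i)^{\pm1}$, with $g\geq0$ and $a_i>0$ elementary in $(\theta,x)$, has an
    extended one-liner once finitely many set-up constants have been computed from $\theta$ by
    tame functions and floors (Theorem~\ref{thm:explicit}).
\end{enumerate}
No unimodality, boundedness, or moment condition is assumed, and the parameter set need not be
compact. Throughout, one evaluation of a fixed tame function counts as one operation. This is more
than Devroye's model allows, because it includes solving equations.
Remark~\ref{rem:setup} shows that arithmetic, comparisons, $\exp$, and $\log$ alone are not enough.

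All three results come from one structural fact (Lemma~\ref{lem:regular}). A univariate tame
density splits into a bounded number of pieces, each nearly uniform or nearly exponential on an
iterated logarithmic scale. Such scales appear in the preparation theorem of Lion and
Rolin~\cite{LionRolin}. Our proof adapts Rosenlicht's asymptotic integration in Hardy fields of
finite rank~\cite{Rosenlicht} to the case where the parameters and the variable degenerate
together. As a by-product, every finite tame integral is within a factor $1+\varepsilon$ of a tame
function. The closest results of this type that we know of are the additive approximations of
Karpinski and Macintyre~\cite{KarpinskiMacintyre} for volumes of bounded sets, and the description
of subanalytic volumes by Comte, Lion, and Rolin~\cite{CLR}, which does not allow the unrestricted
exponential.

We write $\theta\in\R^m$ for the parameter and $Z(\theta)=\int g(\theta,x)\dd x$. The masses of
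functions $r$ and $s$ are denoted by $R$ and $S$, and we often omit $\theta$. Unless stated
otherwise, $\Theta$ is an arbitrary subset of $\R^m$, so integer parameters are allowed.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Tame Functions}

The tame sets form an o-minimal structure (see Appendix~\ref{app:regular}). We use the following
standard consequences~\cite{Dries1998}.
\begin{itemize}
  \item \emph{Uniform finiteness.} In a tame family of subsets of $\R^d$, the number of connected
    components is bounded. If $g$ is tame on $\R^m\times\R$, then a bounded number of points cut
    $\R$ into intervals on which $g(\theta,\cdot)$ is $C^2$ and weakly monotone.
  \item \emph{Null sets.} A tame subset of $\R^d$ is Lebesgue null if and only if it has empty
    interior. A tame map on an open set is $C^1$ outside a relatively closed null set.
  \item \emph{Definable choice.} From the nonempty members of a tame family of sets, one can
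    select points by a tame function of the parameter.
\end{itemize}
By Tonelli's theorem, tame integrals are closed under sums, products, integration, and
substitution of tame functions.

A tame function $r\geq0$ on $\R^m\times\R^d$ is \emph{samplable} if its mass $R(\theta)$ is finite
and tame, and there is a tame map $T_r$ such that $T_r(\theta,U_1,\ldots,U_d)$ has density $r/R$
whenever $R>0$. Samplable functions can be multiplied by nonnegative tame functions of $\theta$.
They can also be added: use $U_1$ to select a summand, and rescale it to a fresh uniform. Finally,
suppose that $r(\theta,x)$ is samplable, and that $\rho(\theta,x,y)$ is samplable in $y$ with
parameter $(\theta,x)$ and mass one. Then $r\rho$ is samplable in $(x,y)$.

\subsection{Brackets and Acceptance-Complement}

A pair of nonnegative integrable functions $(r,s)$ is an \emph{$\varepsilon$-bracket} of $g$ if
\begin{equation}\label{eq:bracket}
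  r\leq g\leq r+s\quad\text{almost everywhere},\qquad S=\varepsilon R.
\end{equation}
In that case $R\leq Z\leq(1+\varepsilon)R$. To construct a bracket it is enough to achieve
$S\leq\varepsilon R$, since we can then add a multiple of $r$ to $s$.

We remove loops with the acceptance-complement method of Kronmal and
Peterson~\cite{KronmalPeterson}, using the random threshold of Greaves~\cite{Greaves}; see
also~\cite{Devroye2026}.

\begin{lemma}[Acceptance-complement]\label{lem:ac}
  Let $f$ be a probability density on $\R^d$, and let $r,s\geq0$ have masses $R>0$ and
  $0<S\leq1$. Let $\widehat f$ be a random function such that, for almost every $x$,
  \[
    \E\widehat f(x)=f(x),\qquad r(x)\leq\widehat f(x)\leq r(x)+s(x).
  \]
  Independently draw $Y$ with density $s/S$, and return it with probability
  \[
    A=S\,\frac{\widehat f(Y)-r(Y)}{s(Y)}.
  \]
  Otherwise return an independent draw with density $r/R$. The output has density $f$.
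\end{lemma}

\begin{proof}
  We have $0\leq A\leq S\leq1$, and $f=r$ almost everywhere on $\{s=0\}$. Hence the accepted values
  have subdensity $f-r$, of mass $1-R$. The other branch is taken with probability $R$ and
  contributes $r$.
\end{proof}

If the test is $U\leq A$, then on the other branch $(U-A)/(1-A)$ is a fresh uniform, which we may
reuse~\cite{Devroye1986}.

\subsection{Random Weights}

Greaves~\cite{Greaves} constructs a bounded nonnegative estimate of $1/\Gamma$. For the explicit
one-liners of Section~\ref{sec:explicit}, we need estimates of both $\Gamma$ and $1/\Gamma$ that
are almost constant.

\begin{lemma}[Gamma weights]\label{lem:weights}
  For $0<\varepsilon<1$ and $\sigma=\pm1$, there are elementary functions $\gamma_\sigma(a)>0$ and
  $W_\sigma(a,u)$ such that, for all $a>0$ and $0<u<1$,
  \[
    \E W_\sigma(a,U)=\Gamma(a)^\sigma,\qquad
    (1-\varepsilon)\gamma_\sigma(a)\leq W_\sigma(a,u)\leq(1+\varepsilon)\gamma_\sigma(a).
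  \]
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:weights}.
\end{proof}

\section{Continuous Families}
\label{sec:continuous}

\subsection{Envelopes}

A \emph{logarithmic coordinate} of depth $j\geq0$ on an open interval $I$ is a function $t=y_j$,
where
\[
  y_0=x,\qquad y_{i+1}=\log|y_i-c_i|,
\]
and the $c_i$ are constants with $y_i\neq c_i$ throughout $I$. It is a diffeomorphism of $I$ onto
an interval $t(I)$. In this coordinate, a density $g>0$ on $I$ becomes
\[
  w(t)=g(x)\,|dx/dt|.
\]
We say that $I$ is \emph{$\eta$-regular} for $g$, with depth $j$, if for some such coordinate one
of the following holds throughout $t(I)$:
\begin{align}
  &b\leq w\leq(1+\eta)b\quad\text{for a constant }b>0,\label{eq:flat}\\
  &w\in C^2,\qquad w'\neq0,\qquad |(w/w')'|\leq\eta.\label{eq:steep}
\end{align}
For $\eta=0$, these conditions say that $w$ is constant or exponential, respectively.

\begin{lemma}[Regular intervals]\label{lem:regular}
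  Let $g\geq0$ be tame on $\R^m\times\R$, and let $\eta>0$. There is an integer $N$ such that, for
  every $\theta$, the set $\{x:g(\theta,x)>0\}$ is a disjoint union of at most $N$ points and at
  most $N$ open intervals, each $\eta$-regular for $g(\theta,\cdot)$ with depth at most $N$.
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:regular}.
\end{proof}

On a regular interval, we can compare $g$ with functions that are sampled by explicit inversion.
A \emph{tower function} is an integrable function
\[
  x\longmapsto b\,|t(x)-c|^p\,|t'(x)|\,\1_I(x),
\]
where $t$ is a logarithmic coordinate on $I$, $b\geq0$, $p\neq-1$, and $c\notin t(I)$. Under the
corresponding law, $|t-c|^{p+1}$ is uniform on a bounded interval. A variate $X=y_0$ is therefore
given, for suitable signs and constants $\alpha,\beta$, by
\begin{equation}\label{eq:tower}
  y_j=c\pm(\alpha+\beta U)^{1/(p+1)},\qquad y_i=c_i\pm e^{y_{i+1}}\quad(i=j-1,\ldots,0).
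\end{equation}
A \emph{tower mixture} is a sum of a bounded number of tower functions of bounded depth, whose
coefficients are tame functions of the parameter. Here the coefficients include the depths, signs,
and endpoints. A tower mixture is samplable. Moreover, given its coefficients, it can be
evaluated, integrated, and sampled from one uniform by fixed elementary expressions.

\begin{lemma}[Univariate envelope]\label{lem:univariate}
  Let $g\geq0$ be tame on $\R^m\times\R$. Then $\{\theta:Z(\theta)<\infty\}$ is tame. For every
  $\varepsilon>0$, there are tower mixtures $r,s$ that form an $\varepsilon$-bracket of
  $g(\theta,\cdot)$ whenever $Z(\theta)<\infty$, and vanish for all other $\theta$.
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:univariate}.
\end{proof}

The error in this lemma is relative and uniform in the parameter, and the mass $R$ is again tame.
These properties allow us to iterate it.

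\begin{proposition}[Multivariate envelope]\label{prop:bracket}
  Let $g\geq0$ be tame on $\R^m\times\R^d$. Then $\{\theta:Z(\theta)<\infty\}$ is tame. For every
  $\varepsilon>0$, there are samplable $r,s$ that form an $\varepsilon$-bracket of
  $g(\theta,\cdot)$ whenever $Z(\theta)<\infty$.
\end{proposition}

\begin{proof}
  We use induction on $d$, starting from Lemma~\ref{lem:univariate}. Write the variable as
  $(x,y)\in\R^{d-1}\times\R$, and choose $\delta>0$ with $(1+\delta)^2=1+\varepsilon$. Apply the
  lemma in $y$, with parameter $(\theta,x)$. The set $E$ of parameters for which
  $\int g\dd y=\infty$ is tame, and we obtain a $\delta$-bracket $(r_1,s_1)$ outside $E$. The mass
  $R_1(\theta,x)$ is tame and vanishes on $E$. Outside $E$,
  \[
    R_1\leq\int g\dd y\leq(1+\delta)R_1.
  \]
  Hence $Z(\theta)<\infty$ if and only if the fiber $E_\theta$ has empty interior and
  $\int R_1\dd x<\infty$. By induction this condition is tame, and when it holds $R_1$ has a
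  samplable $\delta$-bracket $(r_0,s_0)$.

  Where $R_1>0$, put $\rho_1=r_1/R_1$ and $\rho_2=s_1/(\delta R_1)$. Elsewhere let both be the
  uniform density on $(0,1)$. Define the samplable functions
  \[
    r=r_0\rho_1,\qquad s=s_0\rho_1+\delta(r_0+s_0)\rho_2.
  \]
  If $Z(\theta)<\infty$, then almost everywhere
  \[
    r\leq R_1\rho_1\leq g\leq R_1(\rho_1+\delta\rho_2)\leq r+s.
  \]
  Finally, $R=R_0$ and $S=\{\delta+\delta(1+\delta)\}R_0=\varepsilon R$.
\end{proof}

\subsection{Uniformly Fast Generators}

\begin{algorithm}[H]
  \caption{Rejection sampler for the density $g/Z$}
  \label{alg:rejection}
  \begin{algorithmic}[1]
    \Require $0<Z(\theta)<\infty$, and the bracket $(r,s)$ of Proposition~\ref{prop:bracket}
    \Repeat
    \State draw independent uniforms $U_0,\ldots,U_d$
    \State $Y\gets T_{r+s}(\theta,U_1,\ldots,U_d)$
    \Until{$U_0\{r(Y)+s(Y)\}\leq g(Y)$}
    \State \textbf{return} $Y$
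  \end{algorithmic}
\end{algorithm}

\begin{theorem}[Uniformly fast generation]\label{thm:fast}
  Let $g\geq0$ be tame on $\R^m\times\R^d$, let $\varepsilon>0$, and let
  $\Theta=\{\theta:0<Z(\theta)<\infty\}$.
  \begin{enumerate}
    \item[(a)] For every $\theta\in\Theta$, Algorithm~\ref{alg:rejection} returns a variate with
      density $g/Z$ after at most $1+\varepsilon$ expected iterations. An iteration is one fixed
      tame function of $\theta$ and $d+1$ uniforms.
    \item[(b)] There is a tame function $\widehat Z$ of $\theta$ and $d$ uniforms such that, for
      every $\theta\in\Theta$,
      \[
        \E\widehat Z=Z,\qquad Z/(1+\varepsilon)\leq\widehat Z\leq(1+\varepsilon)Z
        \quad\text{a.s.}
      \]
  \end{enumerate}
  The same conclusions hold if $g$ is a tame integral over $\R^{d'}$, using $d'$ more uniforms.
\end{theorem}

\begin{proof}
  Algorithm~\ref{alg:rejection} is the rejection method with envelope $r+s$, so its expected
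  number of iterations is $(R+S)/Z\leq1+\varepsilon$. For (b), draw $Y$ with density $s/S$ and put
  \[
    \widehat Z=R+S\,\frac{g(Y)-r(Y)}{s(Y)}.
  \]
  This has mean $Z$, and both $Z$ and $\widehat Z$ lie in $[R,(1+\varepsilon)R]$. If
  $g=\int G\dd y$, apply these constructions to $G$ and discard $y$.
\end{proof}

\begin{remark}
  The theorem applies to all the continuous families named in the introduction, with the tilted
  stable law handled through Zolotarev's integral~\cite{Devroye2009}. It also covers conditioning
  on a tame event, however rare. Examples in fixed dimension are a normal vector with arbitrary
  nonsingular covariance restricted to a polyhedron with a fixed number of facets, and correlated
  lognormal variables conditioned on their sum exceeding a level. In these cases (b) estimates the
  probability of the event with uniformly small relative error.
\end{remark}

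\subsection{One-Liners}

A \emph{tame one-liner} for $\{P_\theta\}_{\theta\in\Theta}$ is a tame map $T$ such that
$T(\theta,U_1,\ldots,U_k)\sim P_\theta$ for every $\theta\in\Theta$. The Box--Muller transformation
and the gamma generator of~\cite{Greaves} are examples.

\begin{theorem}[Characterization]\label{thm:characterization}
  Let $\{P_\theta\}_{\theta\in\Theta}$ be absolutely continuous laws on $\R^d$. The following are
  equivalent.
  \begin{enumerate}
    \item[(a)] The family has a tame one-liner.
    \item[(b)] There is a tame integral $f(\theta,x)$ such that $f(\theta,\cdot)$ is a density of
      $P_\theta$ for every $\theta\in\Theta$.
  \end{enumerate}
  If $P_\theta$ has density $g(\theta,\cdot)/Z(\theta)$ with $g$ tame, they are also equivalent to:
  \begin{enumerate}
    \item[(c)] The function $1/Z$ agrees on $\Theta$ with a tame integral.
  \end{enumerate}
\end{theorem}

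\begin{proof}
  Assume (b), and write $f=\int G\dd y$. For $\theta\in\Theta$, the tame function $G$ is a
  probability density in $(x,y)$. Proposition~\ref{prop:bracket} gives a samplable
  $\frac12$-bracket, for which $R>0$ and $0<S\leq\frac12$. Apply Lemma~\ref{lem:ac} with
  $\widehat f=G$ and discard $y$. This proves (a).

  Assume (a), and fix $\theta\in\Theta$. The derivative of $T$ in $u\in(0,1)^k$ has rank $d$ almost
  everywhere. Otherwise it would have constant rank below $d$ on an open box, whose image would be
  a null set of positive probability. In particular $k\geq d$. Order the $d$-element subsets $I$
  of $\{1,\ldots,k\}$, and let $J_I$ be the corresponding minors of the derivative. Let $B_I$ be
  the set of $u$ near which $T$ is $C^1$ and at which $I$ is the first subset with $J_I\neq0$. At
  each point of $B_I$, the map
  \[
    \Psi_I(u)=\bigl(T(\theta,u),(u_i)_{i\notin I}\bigr)
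  \]
  is a local diffeomorphism with Jacobian $\pm J_I$. Its fibers in $B_I$ are discrete, so their
  cardinalities are bounded by uniform finiteness. Hence
  \[
    G(\theta,x,y)=\sum_I\ \sum_{u\in B_I:\ \Psi_I(u)=(x,y)}\frac1{|J_I(\theta,u)|}
  \]
  is tame. By change of variables, $\int G\dd y$ is a density of $P_\theta$. This proves (b).

  Now suppose that the density is $g/Z$. Then (c) implies (b) by multiplication by $g$.
  Conversely, assume (a). By definable choice, there is a tame family of open boxes
  $B(\theta)\subseteq\{x:g(\theta,x)>0\}$ with $0<|B(\theta)|<\infty$ on $\Theta$. Then
  \[
    \frac1{Z(\theta)}=\int_{(0,1)^k}
    \frac{\1_{B(\theta)}(T(\theta,u))}{|B(\theta)|\,g(\theta,T(\theta,u))}\dd u,
  \]
  where the integrand is zero when $T\notin B(\theta)$. This proves (c).
\end{proof}

By the identities \eqref{eq:euler} and \eqref{eq:temme} below, both $\Gamma$ and $1/\Gamma$ are
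tame integrals. Therefore (c) holds whenever $Z$ is a positive tame function times a ratio of
gamma functions of positive tame arguments. The Selberg densities in any fixed dimension are one
example.

\section{Discrete Families}
\label{sec:discrete}

We can allow the first coordinate to be an integer. For a tame function $g\geq0$ on
$\R^m\times\R^d$, put
\[
  g^\flat(\theta,x)=g(\theta,\lfloor x_1\rfloor,x_2,\ldots,x_d).
\]
To sample from $g$ on $\Z\times\R^{d-1}$, it suffices to sample from $g^\flat$ and round the first
coordinate down. The function $g^\flat$ is usually not tame. As in~\cite{Greaves}, we treat a
bounded set of atoms separately and compare the others with a continuous density.

A construction is \emph{tame with rounding} if it uses tame functions together with the floors of
finitely many tame functions of $\theta$ and the floors of first coordinates of points. We define
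\emph{samplable with rounding} in the same way.

\begin{lemma}[Discrete envelope]\label{lem:discrete}
  Let $g\geq0$ be tame on $\R^m\times\R^d$, and let $\varepsilon>0$. There are functions $r,s$,
  samplable with rounding, that form an $\varepsilon$-bracket of $g^\flat(\theta,\cdot)$ whenever
  it is integrable. If $d=1$, they are tower mixtures with parameter
  $(\theta,\lfloor\xi_1(\theta)\rfloor,\ldots,\lfloor\xi_l(\theta)\rfloor)$, for some tame
  functions $\xi_i$.
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:discrete}.
\end{proof}

\begin{theorem}[Discrete families]\label{thm:discrete}
  Let $g$ be a tame integral on $\R^m\times\R$, and put $Z(\theta)=\sum_{k\in\Z}g(\theta,k)$.
  \begin{enumerate}
    \item[(a)] For every $\varepsilon>0$, the mass functions $g/Z$ with $0<Z(\theta)<\infty$ have
      a rejection generator that takes at most $1+\varepsilon$ expected iterations, each tame with
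      rounding.
    \item[(b)] The mass functions $g$ with $Z(\theta)=1$ have a one-liner that is tame with
      rounding.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Write $g=\int G\dd y$, so that $G^\flat$ has mass $Z$. Bracket $G^\flat$ by
  Lemma~\ref{lem:discrete}. Use Algorithm~\ref{alg:rejection} for (a), and Lemma~\ref{lem:ac} with
  a $\frac12$-bracket for (b). In both cases return the floor of the first coordinate.
\end{proof}

\section{Extended One-Liners After Set-Up}
\label{sec:explicit}

In dimension two or more, the envelope for one coordinate depends on the preceding coordinates, so
equations may have to be solved for each variate. We now show that this is unnecessary for
univariate laws of the form
\begin{equation}\label{eq:gamma-product}
  f(\theta,x)=g(\theta,x)\prod_{i=1}^n\Gamma\bigl(a_i(\theta,x)\bigr)^{\sigma_i},
  \qquad\sigma_i=\pm1.
\end{equation}
Here $g\geq0$ and the $a_i$ are elementary, and $a_i>0$ wherever $g>0$. All products below are
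taken to be zero where $g=0$. Suppose that $f(\theta,\cdot)$ is a probability density on $\R$ for
every $\theta\in\Theta$, or a probability mass function on $\Z$ for every $\theta\in\Theta$. Write
$[x]=x$ in the first case and $[x]=\lfloor x\rfloor$ in the second.

Using Lemma~\ref{lem:weights}, define
\[
  \widetilde f(x)=g\prod_{i=1}^n\gamma_{\sigma_i}(a_i),\qquad
  \widehat f(x)=g\prod_{i=1}^nW_{\sigma_i}(a_i,U_i),
\]
where $g$ and the $a_i$ are evaluated at $(\theta,[x])$. We choose the tolerance in that lemma so
that
\begin{equation}\label{eq:weights-close}
  \tfrac45\widetilde f\leq\widehat f\leq\tfrac65\widetilde f.
\end{equation}
Since $\E\widehat f(x)=f(\theta,[x])$, we have $0<\int\widetilde f\leq\frac54$.
Lemma~\ref{lem:univariate} or~\ref{lem:discrete} gives a $\frac15$-bracket $(r_0,s_0)$ of
$\widetilde f$ by tower mixtures. Put
\[
  r=\tfrac45r_0,\qquad s=\tfrac25r_0+\tfrac65s_0.
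\]
The \emph{set-up constants} are the coefficients of the tower mixtures $r$ and $s$.

\begin{algorithm}[H]
  \caption{Extended one-liner for the law \eqref{eq:gamma-product}}
  \label{alg:explicit}
  \begin{algorithmic}[1]
    \Require $\theta\in\Theta$ and its set-up constants
    \State draw independent uniforms $U_0,\ldots,U_{n+1}$
    \State $Y\gets T_s(U_0)$ \Comment{$T_s$ and $T_r$ are given by \eqref{eq:tower}}
    \State $A\gets S\{\widehat f(Y)-r(Y)\}/s(Y)$ \Comment{$\widehat f$ uses $U_1,\ldots,U_n$}
    \State \textbf{if} $U_{n+1}\leq A$ \textbf{then return} $[Y]$
    \State $X\gets T_r\bigl((U_{n+1}-A)/(1-A)\bigr)$
    \State \textbf{return} $[X]$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[Gamma-product laws]\label{thm:explicit}
  For every family of univariate densities or mass functions of the form
  \eqref{eq:gamma-product}, Algorithm~\ref{alg:explicit} returns a variate with law
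  $f(\theta,\cdot)$ for all $\theta\in\Theta$. It is an extended one-liner in $\theta$, a fixed
  number of set-up constants, and $n+2$ uniforms. The set-up constants are tame functions of
  $\theta$ and, in the discrete case, of the floors of finitely many tame functions of $\theta$.
\end{theorem}

\begin{proof}
  By \eqref{eq:weights-close}, almost everywhere
  \[
    r\leq\widehat f\leq\tfrac65(r_0+s_0)=r+s.
  \]
  Since $0<R_0\leq\frac54$, we have $R>0$ and $0<S=\frac{16}{25}R_0\leq\frac45$. By
  Lemma~\ref{lem:ac}, the value before rounding has density $x\mapsto f(\theta,[x])$. Given the
  set-up constants, every operation other than $[\cdot]$ is elementary.
\end{proof}

The theorem covers the gamma, beta, Poisson, binomial, hypergeometric, Yule, Waring, logarithmic
series, Borel--Tanner, and generalized Poisson families, among others. For the three families
of~\cite{Greaves}, the formulas given there are better in that they require no equation to be
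solved. If $g$ is any elementary unnormalized univariate density or mass function, we can also
treat $Z(\theta)$ as one more parameter and take $n=0$. Thus two uniforms suffice for the von
Mises, generalized inverse Gaussian, truncated normal, and zeta families, provided that the set-up
also supplies the normalizing constant.

\begin{remark}\label{rem:setup}
  The set-up cannot always be done with arithmetic, comparisons, $\exp$, and $\log$ alone. Let
  $\varphi(x)=\log x\,\log\log x$ for $x>e$. For $\theta>0$, the indicator of
  $\{x>e+1:\varphi(x-1)<\theta<\varphi(x)\}$ is an elementary density, uniform on
  $(\varphi^{-1}(\theta),\varphi^{-1}(\theta)+1)$. Suppose that it had a one-liner $T$ using only
  those operations. By Fubini's theorem there is a $u$ such that $T(\theta,u)$ lies in this
  interval for almost all $\theta$, and hence, by tameness, for all large $\theta$. The outcomes of
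  the comparisons are eventually constant. So $\varphi^{-1}$ would be asymptotic to a composition
  of rational functions, $\exp$, and $\log$. This contradicts the solution of Hardy's problem
  in~\cite{DMM1997}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

When tame functions are available as operations, every tame family of unnormalized densities has a
uniformly fast generator. The loop can be removed exactly when the reciprocal normalizing constant
is a tame integral. We do not know whether that condition ever fails, for instance for the
truncated normal or von Mises family.

The results of Sections~\ref{sec:continuous} and~\ref{sec:discrete} remain true if $\Gamma$ on
$(0,\infty)$ is added to the definition of tameness, because Appendix~\ref{app:regular} works in a
structure that contains it. The bound $N$ in Lemma~\ref{lem:regular} comes from a compactness
argument, and we make no claim that the resulting generators are small enough to use. An explicit
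bound in terms of the formula for $g$ would be a first step toward designing uniformly fast
generators automatically.

\appendix

\section{Random Weight Proof}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
  For $b>0$, we have
  \begin{align}
    \Gamma(b)&=(b/e)^b\int_{-\infty}^\infty e^{-b(e^v-1-v)}\dd v,\label{eq:euler}\\
    \frac1{\Gamma(b)}&=\frac{b\,(e/b)^b}{2\pi}\int_{-\pi}^{\pi}e^{-b\Phi(v)}\dd v,
    \qquad\Phi(v)=1-v\cot v+\log\frac v{\sin v},\label{eq:temme}
  \end{align}
  with $\Phi(0)=0$. The first identity is Euler's integral after the substitution $x=be^v$. The
  second is the saddlepoint form of Hankel's integral~\cite[Section~3.6.3]{Temme} used
  in~\cite{Greaves}, where it is also shown that $\Phi(v)\geq v^2/2$.

  Substituting $v=z/\sqrt b$ gives $\Gamma(b)^\sigma=C_\sigma(b)\int_\R k_{\sigma,b}(z)\dd z$,
  where $C_\sigma>0$ is elementary and
  \[
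    k_{1,b}(z)=\exp\{-b(e^{z/\sqrt b}-1-z/\sqrt b)\},\qquad
    k_{-1,b}(z)=e^{-b\Phi(z/\sqrt b)}\1_{\{|z|<\pi\sqrt b\}}.
  \]
  Both $e^v-1-v$ and $\Phi(v)$ equal $v^2/2+O(|v|^3)$ near zero, and both are at least
  $v^2/(2+|v|)$. Hence $k_{\sigma,b}(z)\to e^{-z^2/2}$ locally uniformly as $b\to\infty$, and
  $k_{\sigma,b}(z)\leq e^{-z^2/(2+|z|)}$ for $b\geq1$. It follows that
  \[
    \Delta_{\sigma,b}(z)=\pi(1+z^2)\{k_{\sigma,b}(z)-e^{-z^2/2}\}\longrightarrow0
  \]
  uniformly in $z$. Choose an integer $J\geq1$ such that
  $|\Delta_{\sigma,b}|\leq\varepsilon\sqrt{2\pi}$ for $b\geq J$, and define
  \[
    \gamma_\sigma(a)=\frac{\sqrt{2\pi}\,C_\sigma(a+J)}{\{a(a+1)\cdots(a+J-1)\}^\sigma},\qquad
    W_\sigma(a,u)=\gamma_\sigma(a)
    \left\{1+\frac{\Delta_{\sigma,a+J}(\tan(\pi u-\pi/2))}{\sqrt{2\pi}}\right\}.
  \]
  The bounds hold by the choice of $J$. Since $\tan(\pi U-\pi/2)$ has the Cauchy density, the mean
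  of $W_\sigma(a,U)$ is $\Gamma(a+J)^\sigma/\{a\cdots(a+J-1)\}^\sigma=\Gamma(a)^\sigma$.
\end{proof}

\section{Envelope Proofs}\label{app:envelopes}

\subsection{Regular Intervals}\label{app:regular}

Let $\mathcal S_0$ be the real field with multisummable series, denoted $\R_{\mathcal G}$
in~\cite{DriesSpeissegger}, and let $\mathcal S=(\mathcal S_0,\exp)$. We use two published results.

\begin{enumerate}
  \item[(F1)] (van den Dries and Speissegger~\cite{DriesSpeissegger}.) The structure
    $\mathcal S_0$ is o-minimal and polynomially bounded, and defines all restricted analytic
    functions. The structure $\mathcal S$ is o-minimal and defines $\Gamma$ on $(0,\infty)$. Every
    $\mathcal S$-definable function is given, on each of finitely many definable pieces, by a
    composition of $\mathcal S_0$-definable functions, $\exp$, and $\log$.
  \item[(F2)] (The valuation inequality of Wilkie~\cite{Wilkie} and van den
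    Dries~\cite[Section~5]{Dries1997}.) Let $M\subseteq K$ be elementary extensions of
    $\mathcal S_0$, with $K$ generated by $M$ and $n$ further elements under
    $\mathcal S_0$-definable functions. For any nonzero $f_0,\ldots,f_n\in K$, there are real
    exponents $\lambda_i$, not all zero, and $c\in M$ such that $c\prod_i|f_i|^{\lambda_i}$ lies
    between two positive real numbers.
\end{enumerate}
By (F1), every tame function is definable in $\mathcal S$. In this subsection ``definable'' refers
to $\mathcal S$, and we prove Lemma~\ref{lem:regular} for every definable $g\geq0$.

Fix an ultrafilter $\mathcal U$ on $\R^m\times\R$ that contains no definable set whose fibers over
$\R^m$ are all finite. It represents one limiting regime of $(\theta,x)$. Let $H$ be the ordered
field of germs along $\mathcal U$ of definable functions of $(\theta,x)$, and let $M$ be the
subfield of germs of definable functions of $\theta$ alone. By definable choice, $M\subseteq H$ are
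elementary extensions of $\mathcal S$.

By cell decomposition, each definable set in $\mathcal U$ contains a \emph{band}, by which we mean
a definable set in $\mathcal U$ whose nonempty fibers are open intervals. The band can be chosen so
that finitely many given definable functions are $C^2$ in $x$ and have constant sign on it. In
particular, $f'=\partial f/\partial x$ is a well-defined derivation of $H$ that vanishes on $M$.
Write $f^\dagger=f'/f$.

For $f,h\in H$ with $h\neq0$, we write $f\prec h$, $f\preceq h$, $f\asymp h$, or $f\sim h$ if the
limit of $f/h$ along $\mathcal U$ is zero, finite, finite and nonzero, or one, respectively. Call
$f\neq0$ \emph{moving} if there is no $c\in M$ with $f\asymp c$. If $f\neq0$ is not moving, then
$f\sim c$ for some $c\in M$. If $f$ is moving, then $f'\neq0$.

\begin{lemma}[Comparison of derivatives]\label{lem:compare}
  \leavevmode
  \begin{enumerate}
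    \item[(a)] If $u\preceq1$ and $f$ is moving, then $u'\prec f^\dagger$.
    \item[(b)] If $G'\neq0$ and $y'\sim G'$, then $y-c\asymp G$ for some $c\in M$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  If (a) fails, there are real numbers $C,\delta>0$ and a band on which $|u|\leq C$,
  $|u'|\geq\delta|f^\dagger|$, and $u'$ and $f$ have constant sign. Integrating along a fiber shows
  that $\log|f|$ varies by at most $2C/\delta$ on it. Select a point $x_0(\theta)$ in each fiber by
  definable choice. Then $f\asymp f(\theta,x_0(\theta))\in M$, a contradiction.

  For (b), take a band on which $G$ and $G'$ have constant nonzero sign and
  $\frac12\leq y'/G'\leq2$. On each fiber, consider the end, possibly infinite, toward which $|G|$
  decreases. There $G$ has a finite limit $G_*(\theta)$. By comparison of derivatives, $y$ has a
  finite limit $y_*(\theta)$ as well, and $(y-y_*)/(G-G_*)\in[\frac12,2]$. Put $c=y_*-G_*\in M$.
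  Both $G-G_*$ and $G_*$ have the sign of $G$, unless $G_*=0$. Therefore
  \[
    \frac{y-c}{G}=\frac{(y-y_*)+G_*}{(G-G_*)+G_*}\in[\tfrac12,2].\qedhere
  \]
\end{proof}

\begin{lemma}[Finitely many scales]\label{lem:rank}
  Let $g\in H$ be nonzero. There are an integer $n$ and a multiplicative subgroup $\mathcal K$ of
  $H\setminus\{0\}$, containing $g$ and $M\setminus\{0\}$ and closed under $\asymp$, such that:
  \begin{enumerate}
    \item[(a)] if $f\in\mathcal K$ is moving, then $f^\dagger\in\mathcal K$;
    \item[(b)] there are no moving $f_0,\ldots,f_n\in\mathcal K$ with
      $f_0^\dagger\prec f_1^\dagger\prec\cdots\prec f_n^\dagger$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  By (F1), there are $z_1=x,z_2,\ldots,z_n\in H$ with the following property. Let $K_i$ be the
  field generated by $M$ and $z_1,\ldots,z_i$ under $\mathcal S_0$-definable functions. Then
  $g\in K_n$, and each $z_{i+1}$ is the exponential or the logarithm of an element of $K_i$.

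  We show by induction that each $K_i$ is closed under differentiation. The derivatives of its
  generators lie in $K_i$, by the induction hypothesis and the rules for $\exp$ and $\log$. A
  general element has the form $F(z)$, where $F$ is $\mathcal S_0$-definable and $z$ is a tuple of
  generators and elements of $M$. Take a $C^1$ cell decomposition for $F$ in
  $\mathcal S_0$~\cite[Chapter~7]{Dries1998}. On some set in $\mathcal U$, the tuple $z$ lies in a
  single cell. On that cell, $F$ agrees with an $\mathcal S_0$-definable $C^1$ function on an open
  neighborhood. The chain rule now gives $F(z)'\in K_i$.

  Let $\mathcal K$ consist of all $f\in H$ with $f\asymp k$ for some nonzero $k\in K_n$. If such an
  $f$ is moving, then so is $k$. Write $f=uk$ with $u\asymp1$. By Lemma~\ref{lem:compare}(a),
  $f^\dagger=k^\dagger+u'/u\sim k^\dagger\in K_n$. This proves (a).

  Suppose that a chain as in (b) exists. By (F2), applied to elements of $K_n$ comparable with the
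  $f_i$, we have $u=c\prod_i|f_i|^{\lambda_i}\asymp1$ for some $c\in M$ and some real $\lambda_i$,
  not all zero. If $j$ is the largest index with $\lambda_j\neq0$, then
  \[
    u'=u\sum_i\lambda_if_i^\dagger\asymp f_j^\dagger.
  \]
  This contradicts Lemma~\ref{lem:compare}(a).
\end{proof}

\begin{lemma}[Regularity in one regime]\label{lem:local}
  Let $g\in H$ be positive. There are $j\geq0$ and $c_0,\ldots,c_{j-1}\in M$ such that, with
  \[
    y_0=x,\qquad y_{i+1}=\log|y_i-c_i|,\qquad t=y_j,\qquad w=g/|t'|,
  \]
  either $w\sim b$ for some $b\in M$, or $dw/dt\neq0$ and $h=w/(dw/dt)$ satisfies $dh/dt\prec1$.
  Here $df/dt$ denotes $f'/t'$.
\end{lemma}

\begin{proof}
  Take $\mathcal K$ from Lemma~\ref{lem:rank}. If it has no moving element, we can take $t=x$.
  Otherwise, part (b) of that lemma gives a moving $f_*\in\mathcal K$ such that
  $f_*^\dagger\preceq f^\dagger$ for every moving $f\in\mathcal K$. Define a derivation by
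  $Df=f'/f_*^\dagger$. By Lemma~\ref{lem:compare}(a) and the choice of $f_*$,
  \begin{align}
    u\in H,\ u\preceq1&\quad\Longrightarrow\quad Du\prec1,\label{eq:small}\\
    f\in\mathcal K\text{ moving}&\quad\Longrightarrow\quad
    Df\in\mathcal K\text{ and }f/Df\preceq1.\label{eq:large}
  \end{align}

  We first show that every moving $f\in\mathcal K$ has an approximate primitive, that is, a moving
  $G\in\mathcal K$ with $DG\sim f$. Take $G=f\cdot(f/Df)$. By \eqref{eq:small} and
  \eqref{eq:large}, $G\in\mathcal K$ and
  \[
    DG=f\{1+D(f/Df)\}\sim f,\qquad G\preceq f.
  \]
  If $G\asymp c\in M$, then \eqref{eq:small} applied to $G/c$ would give $DG\prec G\preceq f$.
  Hence $G$ is moving.

  Next we construct the coordinate. We have $Dy_0=1/f_*^\dagger\in\mathcal K$. Suppose that $y_i$
  has been defined and $Dy_i\in\mathcal K$. If $Dy_i$ is not moving, stop. Otherwise let $G$ be its
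  approximate primitive, so that $G'\sim y_i'$. By Lemma~\ref{lem:compare}(b), there is $c_i\in M$
  with $f_i:=y_i-c_i\asymp G$. Thus $f_i$ is a moving element of $\mathcal K$. Put
  $y_{i+1}=\log|f_i|$. Then $y_{i+1}'=f_i^\dagger$, so $Dy_{i+1}\in\mathcal K$.

  This process stops. Indeed, $1\prec y_{i+1}-c$ for every $c\in M$, since otherwise
  $f_i\asymp e^c\in M$. So whenever $f_{i+1}$ is defined,
  \[
    f_{i+1}^\dagger=\frac{f_i^\dagger}{y_{i+1}-c_{i+1}}\prec f_i^\dagger,
  \]
  and Lemma~\ref{lem:rank}(b) bounds the number of steps.

  At the end, $t=y_j$ satisfies $Dt\asymp a$ for some nonzero $a\in M$, and $w\in\mathcal K$. If
  $w$ is not moving, the first alternative holds. If it is moving, then $dw/dt\neq0$, and
  \eqref{eq:large} gives $h=Dt\cdot(w/Dw)\preceq a$. By \eqref{eq:small},
  \[
    \frac{dh}{dt}=\frac a{Dt}\,D(h/a)\prec1.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
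  Call a definable set $E\subseteq\{g>0\}$ \emph{good} if its fibers $E_\theta$ have decompositions
  as in the lemma, for some $N$ independent of $\theta$. An open subinterval of a regular interval
  is regular. So by uniform finiteness, definable subsets of good sets are good. It follows that
  finite unions of good sets are good. Definable subsets of $\{g>0\}$ with finite fibers are also
  good.

  Suppose that $\{g>0\}$ is not good. Then some ultrafilter $\mathcal U$ contains $\{g>0\}$ and the
  complement of every good set. It contains no definable set with finite fibers, so
  Lemma~\ref{lem:local} applies to the germ of $g$. Represent the germs $c_i$ by definable
  functions of $\theta$. On a small enough band, $t$ is a logarithmic coordinate of depth $j$ on
  every fiber. In the first alternative we can shrink the band so that
  $(1+\eta)^{-1/2}\leq w/b\leq(1+\eta)^{1/2}$, which gives \eqref{eq:flat}. In the second we can
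  shrink it so that \eqref{eq:steep} holds. The band is then a good set in $\mathcal U$, a
  contradiction.
\end{proof}

\subsection{Univariate Envelope}\label{app:univariate}

\begin{proof}[Proof of Lemma~\ref{lem:univariate}]
  Fix $0<\eta\leq\frac13$, and take $N$ from Lemma~\ref{lem:regular}. A decomposition as in that
  lemma is described by one of finitely many combinatorial types and a bounded number of real
  numbers. Its validity is a first-order condition involving only $g$, arithmetic, and $\exp$. By
  definable choice, we can therefore select the decomposition as a \emph{tame} function of
  $\theta$. It suffices to treat each interval separately, in its coordinate $t$, and add the
  results. Write $t(I)=(\alpha,\beta)$.

  In case \eqref{eq:flat}, $w$ is integrable exactly when $(\alpha,\beta)$ is bounded. In that case
  the constants $b$ and $\eta b$ form an $\eta$-bracket.

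  In case \eqref{eq:steep}, we may assume that $w'<0$, after reflecting $t$ if necessary. Put
  $h=-w/w'>0$, so that $|h'|\leq\eta$. Since
  \[
    (wh)'=-w(1-h'),
  \]
  $w$ is integrable exactly when $wh$ is bounded. Both integrability criteria are tame conditions
  on $\theta$, which proves the first assertion.

  Suppose now that $w$ is integrable. Since $w$ is positive and decreasing, $\alpha$ is finite, and
  the Lipschitz function $h$ has a finite limit $h_0\geq0$ there. If $h_0=0$, then
  $h\leq\eta(t-\alpha)$. This forces $w\geq C(t-\alpha)^{-1/\eta}$ near $\alpha$ for some $C>0$,
  contradicting integrability. So $h_0>0$, and $w$ has a finite positive limit $w_0$ at $\alpha$.
  Both limits are tame in $\theta$.

  Put $v=(t-\alpha)/h_0$, which ranges over $(0,L)$ for some $0<L\leq\infty$. We have
  $1-\eta v\leq h/h_0\leq1+\eta v$. Integrating $(\log w)'=-1/h$ gives
  \[
    (1-\eta v)_+^{1/\eta}\leq w/w_0\leq(1+\eta v)^{-1/\eta}.
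  \]
  As $\eta\downarrow0$, both bounds converge locally uniformly to $e^{-v}$, and both are at most
  $(1+v/3)^{-3}$. Hence
  \[
    \kappa(\eta)=\sup_{v\geq0}\,(1+v)^2
    \bigl\{(1+\eta v)^{-1/\eta}-(1-\eta v)_+^{1/\eta}\bigr\}\longrightarrow0.
  \]
  On $(\alpha,\beta)$, define
  \[
    r=w_0(1-\eta v)_+^{1/\eta},\qquad s=\kappa(\eta)\,w_0(1+v)^{-2}.
  \]
  Then $r\leq w\leq r+s$, and in the variable $x$ these become tower functions. Bernoulli's
  inequality gives $(1-\eta v)_+^{1/\eta}\geq(1-v)_+$, so
  \[
    R\geq\tfrac12w_0h_0\min\{1,L\},\qquad S\leq\kappa(\eta)\,w_0h_0\min\{1,L\}.
  \]
  Thus $S\leq2\kappa(\eta)R$. Choose $\eta$ at the outset so that
  $\max\{\eta,2\kappa(\eta)\}\leq\varepsilon$.
\end{proof}

\subsection{Discrete Envelope}\label{app:discrete}

\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
  First let $d=1$, and write $Z=\sum_kg(k)<\infty$. There are tame functions
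  $\xi_1,\ldots,\xi_l$ of $\theta$, with $l\geq1$, such that $g$ is weakly monotone on every
  interval that contains none of the $\xi_i$. Fix $0<\delta<1$ and an integer
  $J\geq(l+1)/\delta$. Call an integer $k$ \emph{exceptional} if
  $|k-\lfloor\xi_i\rfloor|\leq J+1$ for some $i$.

  If $\lfloor x\rfloor$ is exceptional, put $g^-(x)=g^+(x)=g(\lfloor x\rfloor)$. Otherwise put
  \[
    g^-(x)=\min\{g(x-1),g(x)\},\qquad g^+(x)=\max\{g(x-1),g(x)\}.
  \]
  By monotonicity, $g^-\leq g^\flat\leq g^+$. There are boundedly many exceptional integers, so
  $g^\pm$ are tame functions of $\theta$, the numbers $\lfloor\xi_i\rfloor$, and $x$.

  The other integers form at most $l+1$ runs $k_0,\ldots,k_1$, possibly infinite. For each run, $g$
  is monotone between $k_0-J$ and $k_1+J$. Suppose that it is nonincreasing there. If
  $k_0=-\infty$, summability forces $g=0$ on that range. Otherwise,
  \[
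    \int_{k_0}^{k_1+1}(g^+-g^-)\dd x
    \leq\int_{k_0-1}^{k_0}g\dd x
    \leq g(k_0-1)\leq\frac1J\sum_{i=1}^Jg(k_0-i)\leq\frac ZJ.
  \]
  The nondecreasing case is symmetric, using $g(k_1+1),\ldots,g(k_1+J)$. Therefore
  $\int(g^+-g^-)\leq\delta Z$.

  By Lemma~\ref{lem:univariate}, take $\delta$-brackets $(r,s_1)$ of $g^-$ and $(r_2,s_2)$ of
  $g^+-g^-$. Put $s=s_1+r_2+s_2$. Then $r\leq g^\flat\leq r+s$ almost everywhere, and
  \[
    R\geq\frac{1-\delta}{1+\delta}\,Z,\qquad S\leq\delta R+\delta(1+\delta)Z.
  \]
  For small enough $\delta$, depending only on $\varepsilon$, this gives $S\leq\varepsilon R$.

  For $d>1$, repeat the induction step of Proposition~\ref{prop:bracket} with $g^\flat$,
  $R_1^\flat$, $\rho_1^\flat$, and $\rho_2^\flat$ in place of $g$, $R_1$, $\rho_1$, and $\rho_2$.
  The bracket in the last coordinate is valid at every parameter value where the inner integral is
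  finite, including integer values of $x_1$. If $g^\flat$ is integrable, its inner integral is
  finite almost everywhere and $R_1^\flat$ is integrable. The induction hypothesis then supplies
  the bracket of $R_1^\flat$.
\end{proof}

\end{document}
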